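# Sharp Mixing and Window Conditions for Local Cross-Validatory Bandwidth Selection with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Tong (1998) select the bandwidth of a locally linear estimator at a point by fitting on a fixed fraction of the sample, validating on a shrinking window of width $b$, and rescaling. We determine exactly how much $\rho$-mixing and how wide a window this method needs. Consider strictly stationary processes whose $\rho$-mixing coefficients are bounded by a nonincreasing sequence $r_k$. Near the point of interest we assume two continuous derivatives and nonzero curvature, a positive continuous design density and variance, a bivariate density bound, and a moment condition for which $2+\delta$ bounded conditional moments suffice. The search extends over bandwidths from $n^{-3/5}$ to $o(1)$. The selector is asymptotically equivalent to the classical optimal bandwidth for every such process if and only if $r_k\log k\to0$ and $n^{1/5}b\to\infty$.

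*Some key words:* bandwidth; cross-validation; locally linear regression; logarithmic mixing rate; $\rho$-mixing; sample splitting.

## 1 Introduction

This paper has two aims. The first is to prove that the local bandwidth selector of Yao and Tong (1998) is optimal under logarithmic mixing and with very narrow validation windows. The second is to show that neither of these two requirements can be relaxed.

A validation criterion that is localized at a point $x$ must meet two opposing demands. Its window has to shrink, so that it responds to the curvature and noise level at $x$. It also has to contain enough information to compare bandwidths, even though the validation data depend on the fitted curve. Theorem 1 of Yao and Tong gives sufficient conditions for this. The table compares them with ours.

| | Yao and Tong (1998) | This paper |
|---|---|---|
| Mixing | $\sum\rho_k<\infty$ and a tail condition | $\rho_k=o(1/\log k)$, sharp |
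| Window $b\to0$ | $b^{-1}=O(n^{\varepsilon})$, $\varepsilon<1/300$ | $n^{1/5}b\to\infty$, sharp |
| Moments | eight | $2+\delta$ conditional, or $7+\delta$ unconditional, near $x$ |
| Regression function | three derivatives | two continuous derivatives near $x$ |
| Search range | within $n^{-1/5\pm1/150}$ | from $n^{-3/5}$ to $o(1)$ |

We keep their selector, their proportional split and their class of kernels. We require the validation weight to be bounded, which they do not state. We also make explicit that the variance and the curvature at $x$ are nonzero, as their target bandwidth presupposes.

Local cross-validation for independent data was studied by Hall and Schucany (1989) and Vieu (1991), and the rescaling device goes back to Marron (1987). For time series, Härdle and Vieu (1992), Kim and Cox (1996) and Xia and Li (2002) treat global cross-validation under strong mixing at polynomial or faster rates; the last paper also obtains a limit distribution. Those assumptions and ours are not nested. Hall, Lahiri and Polzehl (1995) and Kulik and Lorek (2011) treat global criteria under structured long-memory errors. To our knowledge, no previous optimality theorem for cross-validation covers logarithmic $\rho$-mixing, and no necessary and sufficient condition for the local selector was known.

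The rate $o(1/\log k)$ is strictly weaker than $\sum_j\rho_{2^j}<\infty$, the standard condition of central limit theory under $\rho$-mixing (Ibragimov 1975; see Bradley 1983 for kernel estimators). Since $\rho$-mixing does not imply absolute regularity (Bradley 2005), the usual coupling of the two parts of the sample is unavailable. We apply the mixing inequality to tensor squares of Hilbert-space-valued sums instead. We also use the halving argument of Ibragimov (1975), Peligrad (1982) and Shao (1995), both for moments and for the variance of a squared norm.

The selector and the main theorem are in §2. The two examples in §3 prove necessity. The regularity conditions and the uniform approximation behind sufficiency are in §4.

## 2 Bandwidth selectors

### 2.1 Locally linear regression

Let $\{(X_t,Y_t),\,t\in\mathbb Z\}$ be strictly stationary with scalar components, and let $p$ be the density of $X_1$. Write
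$$f(u)=\mathrm E(Y_1|X_1=u),\qquad \sigma^2(u)=\mathrm{Var}(Y_1|X_1=u),\qquad \epsilon_t=Y_t-f(X_t).$$
The coefficient $\rho_k$ is the supremum of $|\mathrm{Corr}(U,V)|$ over square integrable functions $U$ of the observations up to time $0$ and $V$ of those from time $k$ on.

The estimator $\hat f_{k,h}(u)$ based on the first $k$ observations is the value of $a_0$ that minimizes, jointly with $a_1$,
$$\sum_{t\le k}\{Y_t-a_0-a_1(X_t-u)\}^2K\{(X_t-u)/h\}.$$
Put $\sigma_0^2=\int z^2K(z)dz$ and $\kappa=\int K^2$. The classical optimal bandwidth at a fixed point $x$ is
$$h_k=k^{-1/5}\left\{\frac{\kappa\,\sigma^2(x)}{p(x)\sigma_0^4f''(x)^2}\right\}^{1/5}.\tag{2.1}$$

### 2.2 Bandwidth selection

Let $m=m_n$, $b=b_n$ and $w_b(u)=b^{-1}w\{(u-x)/b\}$, where $w$ is a density. The criterion is
$$\mathrm{CV}(h)=\frac1{n-m}\sum_{t=m+1}^n\{Y_t-\hat f_{m,h}(X_t)\}^2w_b(X_t).$$
Let $\hat h_m$ be its smallest minimizer over a compact interval $H_n$, and set $\hat h_n=(m/n)^{1/5}\hat h_m$. Under our conditions, $\mathrm{CV}$ is well defined and continuous on $H_n$ with probability tending to one (Lemma 3 and (4.8)). The definition on the remaining event is immaterial. We measure the local error of the final estimator by
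$$I_n(h)=\int\{\hat f_{n,h}(u)-f(u)\}^2p(u)w_b(u)\,du .$$

### 2.3 Asymptotic optimality

Conditions (C1)–(C5) are listed in §4. The first three are the local smoothness, moment and density conditions. The last two concern $K,w,m,b$ and $H_n$.

**Theorem 1.** *Let (C4) and (C5) hold, and let $r_1\ge r_2\ge\dots\ge0$. The following are equivalent.*

(a) *For every strictly stationary process satisfying (C1)–(C3) and $\rho_k\le r_k$ for all $k$,*
$$\hat h_n/h_n\xrightarrow{P}1 .$$

(b) *$r_k\log k\to0$ as $k\to\infty$, and $n^{1/5}b\to\infty$ as $n\to\infty$.*

*If (b) holds, then every such process also satisfies*
$$I_n(\hat h_n)\big/\inf_{h\in H_n}I_n(h)\xrightarrow{P}1.\tag{2.2}$$

**Proof of Theorem 1.** Suppose (b) holds. We use Theorem 2 in §4 and its notation. In particular $D(h)$ is $\mathrm{CV}(h)$ minus a term free of $h$, and $(G,k)$ stands for either $(D,m)$ or $(I_n,n)$.

We have $\bar\rho\log n\to0$ and $R_k^0(h)\asymp e(h)^2$. By Theorem 2(i) and (ii), $G/R_k^0\to1$ in probability, uniformly over $h\in H_n$ with $h\le An^{-1/5}$, for every fixed $A$. Since $R_k^0(h_k)\asymp n^{-4/5}$, Theorem 2(iii) shows that, for large $A$ and with probability close to one, the remaining bandwidths have $G(h)>2G(h_k)$. Finally,
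$$R_k^0(\tau h_k)/R_k^0(h_k)=(\tau^4+4/\tau)/5 .$$
This function has a unique minimum at $\tau=1$ and diverges at $0$ and $\infty$.

Taking $G=D$ gives $\hat h_m/h_m\to1$ in probability, which is (a). Taking $G=I_n$ shows that both $I_n(\hat h_n)$ and $\inf_{H_n}I_n$ equal $R_n^0(h_n)\{1+o_p(1)\}$, which is (2.2).

Conversely, if $n^{1/5}b\not\to\infty$, then (a) fails by Example 1. If $n^{1/5}b\to\infty$ but $r_k\log k\not\to0$, then (a) fails by Example 2. ∎

**Remark 1.** One might suspect that under slower mixing the selector is still optimal and only the formula (2.1) is wrong. Example 2 excludes this, since there (2.2) fails as well.

## 3 Examples

In both examples $x=0$, the $X_t$ are independent and uniform on $[-\frac12,\frac12]$, and each $\epsilon_t$ is standard normal given all the regressors. Conditions (C1)–(C3) then hold for any quadratic $f$ with $f''\ne0$. Let $f_1(u)=\kappa^{1/2}u^2/(2\sigma_0^2)$, for which $h_m=m^{-1/5}$.

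**Example 1 (narrow windows).** Suppose that $b\le Cn^{-1/5}$ along a subsequence, to which we restrict attention. Take independent errors, so that $\rho_k=0$. Let $P_1$ and $P_2$ correspond to $f=f_1$ and $f=32f_1$. Under $P_2$ we have $h_m=m^{-1/5}/4$. Put
$$J_1=m^{-1/5}[\tfrac34,\tfrac54],\qquad J_2=m^{-1/5}[\tfrac18,\tfrac38].$$
Let $E_n$ be the event that some $h\in J_1$ has $\mathrm{CV}(h)<\mathrm{CV}(h')$ for all $h'\in J_2$.

If the selector is consistent under $P_1$, then $P_1(E_n)\to1$, because $\hat h_m$ is the smallest minimizer. The event $E_n$ depends only on the regressors and on those $Y_t$ with $|X_t|\le C'n^{-1/5}$. The Kullback–Leibler divergence between the two laws of these data is
$$\frac n2\int_{|u|\le C'n^{-1/5}}\{31f_1(u)\}^2du=O(1).$$
Hence $P_2(E_n^c)\log\{1/P_1(E_n^c)\}=O(1)$, and $P_2(E_n)\to1$. On $E_n$ we have $\hat h_m\notin J_2$, so the selector is inconsistent under $P_2$.

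**Example 2 (slow mixing).** Suppose that $n^{1/5}b\to\infty$ and $\limsup r_k\log k>0$. Choose $r_*>0$ and $3\le n_1<n_2<\cdots$ such that
$$r_{n_j}\log n_j\ge r_*,\qquad 4b_{n_1}\le\tfrac12,\qquad b_{n_{j+1}}\le b_{n_j}/(j+1).$$
Take $f=f_1$. The construction has parameters $\alpha>0$ and $0<\theta\le\min\{1/8,\,r_*/(2\pi)\}$, to be fixed below.

*The process.* Divide the set $\{4b_{n_{j+1}}<|u|\le4b_{n_j}\}$ into cells by the grid of spacing $d_j=\alpha m_{n_j}^{-1/5}$. We say that these cells have level $j$. Given the regressors, let $\{\epsilon_t\}$ be centred Gaussian with covariance matrix $\Gamma$, where $\Gamma_{tt}=1$ and, for $s<t$,
$$\Gamma_{st}=\frac{\theta}{N_{st}\log n_j}\quad\text{if $X_s,X_t$ lie in one cell of level $j$ and $t-s\le n_j$.}$$
Here $N_{st}$ is the number of visits to that cell at times in $(s,t]$. All other entries above the diagonal are zero. The off-diagonal row sums are at most $2\theta(1+\log n_j)/\log n_j\le\frac12$, so $\frac12I\le\Gamma\le\frac32I$. The construction commutes with the time shift, so the process is strictly stationary.

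*Its mixing rate.* Given the regressors, the cross-covariance matrix of $(\epsilon_s)_{s\le0}$ and $(\epsilon_t)_{t\ge k}$ is block diagonal over cells. The block of a level $j$ cell vanishes if $n_j<k$. Otherwise, consider the $i$th last visit up to time $0$ and the $l$th visit from time $k$ on. Their entry lies between $0$ and $\theta/\{(i+l-1)\log n_j\}$. By Hilbert's inequality the block has norm at most $\pi\theta/\log n_j$.

For Gaussian families, maximal correlation equals the largest correlation between linear combinations (Kolmogorov and Rozanov 1960). The conditional maximal correlation is therefore at most $2\pi\theta/\log n_{j(k)}$, where $n_{j(k)}$ is the first $n_j\ge k$.

Let $U$ and $V$ be as in the definition of $\rho_k$. Their conditional means given the regressors depend only on $(X_s)_{s\le0}$ and $(X_t)_{t\ge k}$ respectively, and so are independent. Thus $\mathrm{Cov}(U,V)$ is the mean of the conditional covariance, and
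$$\rho_k\le 2\pi\theta/\log n_{j(k)}\le\min\{r_k,\ 2\pi\theta/\log k\}.\tag{3.1}$$
In particular Theorem 2 applies.

*Its risk.* Let $n=n_j\to\infty$, $d=d_j$, $k\in\{m,n\}$ and $h=\tau m^{-1/5}$, with $\tau$ in a compact subset of $(0,\infty)$. Write $K^{(h)}=h^{-1}K(\cdot/h)$. Let $\Pi_d$ be the $L^2$ projection onto step functions on the grid of spacing $d$.

We compute the second moment of $N_K(u,h)$, defined in (4.1). Outside a subset of $[-b,b]$ of measure $o(b)$, the interval $[u-h,u+h]$ meets only full cells of level $j$. The number $N$ of visits to such a cell is binomial with mean $kd\asymp n^{4/5}$, so
$$\mathrm E\sum_{i<N}(N-i)/i=\{\tfrac45+o(1)\}\,kd\log n .$$
Given the cells visited, $\Gamma$ is fixed and the regressors are independent and uniform on their cells. Separating diagonal and off-diagonal terms gives
$$\mathrm EN_K(u,h)^2=\frac{\kappa}{kh}+\frac{8\theta/5+o(1)}{k}\,\|\Pi_dK^{(h)}(\cdot-u)\|_{L^2}^2 .$$
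For the exceptional $u$ the left side is at most $3\kappa/(2kh)$.

The last norm is periodic in $u$, with period $d=o(b)$. Its integral against $w_b$ is therefore asymptotic to its mean over a period. Consequently, locally uniformly in $\tau$,
$$\frac{m^{4/5}}{\kappa}R_k(\tau m^{-1/5})\to F_\mu(\tau)=\frac{\tau^4}4+\mu\Big\{\frac1\tau+\frac{8\theta}{5\alpha}\phi\Big(\frac\tau\alpha\Big)\Big\}.\tag{3.2}$$
Here $\mu=1$ for $k=m$, $\mu=\lambda=\lim m/n$ for $k=n$, and
$$\phi(s)=\kappa^{-1}\int_0^1\|\Pi_1K^{(s)}(\cdot-u)\|_{L^2}^2\,du .$$

*Choice of parameters.* We have $0<\phi(s)\le1/s$. Since $K$ is Lipschitz, $s\mapsto K^{(s)}$ is continuously differentiable in $L^2$, so $\phi$ is continuously differentiable. The inequality $\|\Pi_1\cdot\|_{L^2}\le\|\cdot\|_{L^1}$ gives $|\phi'(s)|\le C/s$. Hence $\psi(s)=-s^2\phi'(s)$ is continuous, is not identically zero, and tends to $0$ as $s\to0$.

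Start from an $s$ with $\psi(s)\neq0$ and follow the sequence $\lambda^{i/5}s$ until the value of $\psi$ first changes. This yields an $\alpha$ with
$$\psi(1/\alpha)\ne0,\qquad \psi(1/\alpha)\ne\psi(\lambda^{1/5}/\alpha).$$

Let $\mathcal T_\mu$ be the compact set of minimizers of $F_\mu$. It converges to $\{\mu^{1/5}\}$ as $\theta\to0$. The equation $F_\mu'(\tau)=0$ then gives, on $\mathcal T_\mu$,
$$\tau^5/\mu=1+\tfrac85\theta\,\psi(\mu^{1/5}/\alpha)+o(\theta).$$
For all small $\theta$, therefore,
$$1\notin\mathcal T_1\subset(\tfrac12,2),\qquad \lambda^{1/5}\mathcal T_1\cap\mathcal T_\lambda=\emptyset .\tag{3.3}$$

*Failure of the selector.* By (3.2) and the second part of Theorem 2(ii), the probability that $m^{1/5}\hat h_m$ lies in a fixed compact subset of $(0,\infty)$ but outside a given neighbourhood of $\mathcal T_1$ tends to zero. By (3.3) there is an $\eta>0$ such that
$$P(|\hat h_n/h_n-1|\le\eta)\to0\quad\text{along }n=n_j .$$

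We now show that (2.2) fails too. The entries of $\Gamma$ are nonnegative and $\Gamma\le\frac32I$, so $R_m^0\le R_m\le\frac32R_m^0$ on $H_n$. Take $\zeta$ with $\zeta e(h)^2\le R_m^0(h)/2$. By (3.1), $\bar\rho\log n\le800\pi\theta$, and the constant $C_\zeta$ in Theorem 2 can be chosen independently of $\theta$. Take $\theta$ so small that $800\pi\theta C_\zeta<\frac14$.

Parts (ii) and (iii) of Theorem 2 then confine $m^{1/5}\hat h_m$ to a fixed compact subset of $(0,\infty)$ with probability eventually at least $\frac23$. On that event $m^{1/5}\hat h_n$ approaches $\lambda^{1/5}\mathcal T_1$ in probability. Apply Theorem 2(ii) to $I_n$, together with (3.2) and (3.3). For some $\eta>0$,
$$\liminf_{j\to\infty}P\Big\{I_{n_j}(\hat h_{n_j})\ge(1+\eta)\inf_{H_{n_j}}I_{n_j}\Big\}\ge\tfrac12 .$$

## 4 Asymptotic properties

The process conditions refer to an interval $\mathcal U=[x-\ell_0,x+\ell_0]$ with $\ell_0>0$.

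**(C1)** On $\mathcal U$, the functions $p$ and $\sigma^2$ are continuous and $f$ is twice continuously differentiable. The numbers $p(x)$, $\sigma^2(x)$ and $f''(x)$ are nonzero.

**(C2)** For some $\delta>0$ and $C<\infty$,
$$\mathrm E[\epsilon_1^2\,1\{|\epsilon_1|>T,\ |X_1-x|\le\ell\}]\le C\ell T^{-\delta}\quad\text{whenever }T\ge1,\ T^{-5}\le\ell\le\ell_0 .$$

**(C3)** For some $C<\infty$, all $k\ge1$, all $T\ge1$ and all Borel sets $A_1,A_2\subset\mathcal U$,
$$P(X_0\in A_1,\ X_k\in A_2,\ |Y_0|\le T,\ |Y_k|\le T)\le CT^2|A_1||A_2|.$$

**(C4)** $K$ is a symmetric Lipschitz density and $w$ is a bounded density. Both have bounded support, scaled to lie in $[-1,1]$.

**(C5)** $m/n\to\lambda\in(0,1)$ and $b\to0$. The interval $H_n=[\underline h,\overline h]$ satisfies $\underline h\ge n^{-3/5}$, $\overline h\to0$, $n^{1/5}\underline h\to0$ and $n^{1/5}\overline h\to\infty$.

**Remark 2.** Condition (C2) holds if $\mathrm E(|\epsilon_1|^{2+\delta}|X_1=u)$ is bounded on $\mathcal U$. It also holds if $\mathrm E[|Y_1|^{7+\delta}1\{X_1\in\mathcal U\}]<\infty$, since its left side is then $O(T^{-5-\delta})$. Condition (C3) holds if the distinct elements of $(X_0,Y_0,X_k,Y_k)$ have a density bounded uniformly in $k$. Thus (C2) and (C3) follow from the assumptions of Yao and Tong, and they allow autoregression.

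Put $\beta=\sigma_0^2f''(x)/2$, $\bar\rho=\rho_{\lceil n^{1/400}\rceil}$ and $e(h)=\max\{h^2,(nh)^{-1/2}\}$. For a fitting size $k\in\{m,n\}$ and a function $L$, define
$$N_L(u,h)=\frac1{kh}\sum_{t\le k}\epsilon_tL\Big(\frac{X_t-u}h\Big).\tag{4.1}$$
Further, let
$$D(h)=\mathrm{CV}(h)-\frac1{n-m}\sum_{t=m+1}^n\epsilon_t^2w_b(X_t),$$
$$R_k(h)=p(x)\beta^2h^4+\frac1{p(x)}\int\mathrm EN_K(u,h)^2w_b(u)du,\qquad R_k^0(h)=p(x)\beta^2h^4+\frac{\kappa\sigma^2(x)}{kh}.$$

**Theorem 2.** *Assume (C1)–(C5), $\rho_j=O(1/\log j)$ and $n^{1/5}b\to\infty$. Let $(G,k)$ be $(D,m)$ or $(I_n,n)$. For $A\ge1$ put $H_n^A=H_n\cap(0,An^{-1/5}]$.*

(i) *Uniformly on $H_n^A$, $R_k(h)/R_k^0(h)=1+O(\bar\rho\log n)+o(1)$.*

(ii) *For each $\zeta>0$ there is a constant $C_\zeta$ such that, for every $A$,*
$$\limsup_nP\Big\{\sup_{h\in H_n^A}\frac{|G(h)-R_k(h)|}{e(h)^2}>\zeta\Big\}\le C_\zeta\limsup_n\bar\rho\log n .$$
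*If the supremum is restricted to $A^{-1}\le n^{1/5}h\le A$, the probability tends to zero.*

(iii) $\displaystyle\lim_{A\to\infty}\limsup_nP\Big\{\inf_{h\in H_n\setminus H_n^A}G(h)/h^4<p(x)\beta^2/2\Big\}=0.$

*The constant $C_\zeta$ depends on the process only through $f,p,\sigma^2$, the constants in (C2) and (C3), and an upper bound for $\sup_{j\ge2}\rho_j\log j$.*

The proof rests on four lemmas. From now on $x=0$, the assumptions of Theorem 2 are in force, and $n$ is large. We write $C$ for constants and $c$ for a small positive exponent depending only on $\delta$. Both may change from line to line.

Let $U$ and $V$ take values in a separable real Hilbert space with norm $|\cdot|$, and depend on observations separated by at least $g$ time units. Expansion in an orthonormal basis and the Cauchy–Schwarz inequality give
$$|\mathrm E\langle U,V\rangle-\langle\mathrm EU,\mathrm EV\rangle|\le\rho_g(\mathrm E|U|^2\,\mathrm E|V|^2)^{1/2}.\tag{4.2}$$
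Apply this to $U\otimes U$ and $V\otimes V$. The inner product of their means is $\mathrm E\langle U,V^*\rangle^2$, where $V^*$ is an independent copy of $V$. Hence
$$\mathrm E\langle U,V\rangle^2\le\mathrm E|U|^2\sup_{|\varphi|=1}\mathrm E\langle\varphi,V\rangle^2+\rho_g(\mathrm E|U|^4\,\mathrm E|V|^4)^{1/2}.\tag{4.3}$$

**Lemma 1.** *Let $Z_t=Z(X_t,Y_t)$ be centred and Hilbert-space-valued, where $Z$ may depend on $n$. Put $S_k=Z_1+\dots+Z_k$ and $v_k^2=\mathrm E|S_k|^2$. Let $0<\eta<1$.*

(i) $v_k^2\le C_\eta k^{1+\eta}v_1^2$.

(ii) *If $v_j^2\le Bj$ for $j\le k$, then $\mathrm E|S_k|^4\le C_\eta(B^2k^2+k^{1+\eta}\mathrm E|Z_1|^4)$.*

(iii) *If $v_1^2\le B$ and $|\mathrm E\langle Z_0,Z_j\rangle|\le Bn^{-1/50}$ for all $j\ge1$, then*
$$|v_k^2/k-v_1^2|\le CB(\bar\rho\log n+n^{-1/400})\quad\text{for }k\le n .$$
*In particular $v_k^2\le CBk$.*

**Proof.** For $k'=\lfloor k/2\rfloor$ and $g\ge1$ write
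$$S_k=U+V+S^\circ,\qquad U=S_{k'},\qquad V=S_{2k'+g}-S_{k'+g}.\tag{4.4}$$
Here $S^\circ$ is a signed sum of at most $2g$ terms. By (4.2),
$$(2-2\rho_g)^{1/2}v_{k'}-2gv_1\le v_k\le(2+2\rho_g)^{1/2}v_{k'}+2gv_1.\tag{4.5}$$
Fix $g$ with $2+2\rho_g\le2^{1+\eta}$ and iterate the upper bound. This proves (i).

For (ii) put $\mu_k=\mathrm E|S_k|^4$. We have $\mathrm E|U|^2|V|^2\le v_{k'}^4+\rho_g\mu_{k'}$. Use the inequality $(y+z)^4\le(1+\varepsilon)(y^4+z^4)+C_\varepsilon y^2z^2$ for $|U|+|V|$, and $(y+z)^4\le(1+\varepsilon)y^4+C_\varepsilon z^4$ to add $S^\circ$. Choosing first $\varepsilon$ small and then $g$ large gives
$$\mu_k\le2^{1+\eta}\mu_{k'}+C_\eta(B^2k^2+\mu_1).$$
Iteration proves (ii).

For $k\le2n^{1/100}$, (iii) follows by expanding $v_k^2$. For larger $k$, take $g=\lceil n^{1/400}\rceil$ and put $y_k=v_k/\sqrt k$. Then (4.5) gives
$$|y_k-y_{k'}|\le C(\bar\rho+k^{-1})y_{k'}+2g(B/k)^{1/2}.$$
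Halve until the length is at most $2n^{1/100}$. There are $O(\log n)$ steps. Along them the terms $k^{-1}$ and $gk^{-1/2}$ have sum $O(n^{-1/400})$. Since $\bar\rho\log n=O(1)$, all the $y_k$ are $O(B^{1/2})$. Summing the increments proves (iii). ∎

Call a measurable map $\Phi$ from $\mathbb R$ to a Hilbert space *of type $(a,\ell)$* if it vanishes outside $[-\ell,\ell]$ and
$$|\Phi(y)|\le C,\qquad \sup_y\int|\langle\Phi(y),\Phi(y')\rangle|\,dy'\le Ca .$$
Take a block of $k\le n$ consecutive times, with $k/n$ bounded away from zero. With sums over this block and $T=n^{1/25}$, define
$$W=(n\ell)^{-1/2}\sum\epsilon_t\Phi(X_t),\qquad W'=(n\ell)^{-1/2}\sum Z_t,\qquad W''=W-W',$$
where $Z_t$ is $\epsilon_t1\{|\epsilon_t|\le T\}\Phi(X_t)$ minus its mean.

**Lemma 2.** *Let $\Phi$ be of type $(a,\ell)$ with $n^{-1/5}\le\ell\le\ell_0$. Then $\mathrm E|W|^2\le C_\eta n^\eta$ for every $\eta>0$. If also $a\le n^{-19/100}$, and $\Delta=a/\ell+\bar\rho+n^{-c}$, then*

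(i) $\mathrm E|W''|^2\le Cn^{-c}$ *and* $\mathrm E|W'|^4\le C$;

(ii) $\sup_{|\varphi|=1}\mathrm E\langle\varphi,W'\rangle^2\le C\Delta$ *and* $\mathrm{Var}(|W'|^2)\le C\Delta$;

(iii) $\mathrm E|W|^2=\dfrac k{n\ell}\displaystyle\int\sigma^2p\,|\Phi|^2+O(\bar\rho\log n+n^{-c})$.

**Proof.** The first assertion follows from Lemma 1(i). So does the bound on $W''$, because by (C2) its unnormalized summands have second moment at most $C\ell T^{-\delta}$.

We have $|Z_t|\le CT$ and $\mathrm E|Z_t|^2\le C\ell$. The function $f$ is bounded on $\mathcal U$, so (C3) gives, for $j\ge1$,
$$|\mathrm E\langle Z_0,Z_j\rangle|\le CT^4\iint|\langle\Phi(y),\Phi(y')\rangle|\,dy\,dy'\le CT^4a\ell\le C\ell n^{-3/100}.$$
Lemma 1(iii) applies with $B=C\ell$. Also $\mathrm E|Z_1|^2=\int\sigma^2p|\Phi|^2+O(\ell n^{-c})$ by (C2). Together with the bound on $W''$, this proves (iii).

Next, $\mathrm E|Z_1|^4\le CT^2\ell$. Lemma 1(ii) with $\eta=1/5$ gives
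$$\mathrm E|S_j|^4\le Cj^2\ell^2,\qquad n^{1/2}\le j\le n,\tag{4.6}$$
which completes (i).

Let $|\varphi|=1$. Schur's test gives $\int\langle\varphi,\Phi(y)\rangle^2dy\le Ca$. Thus the scalar sequence $\langle\varphi,Z_t\rangle$ has variance at most $Ca$. By (C3), its covariances are at most
$$CT^4\Big(\int|\langle\varphi,\Phi(y)\rangle|\,dy\Big)^2\le CT^4\ell a$$
in absolute value. If $\ell\le n^{-9/50}$, apply Lemma 1(iii) with $B=Ca$. Otherwise $a/\ell\le n^{-1/100}$, and we apply Lemma 1(i) with $\eta=1/200$. In either case
$$\mathrm E\langle\varphi,S_j\rangle^2\le Cj\ell\,(a/\ell+n^{-c}),\qquad j\le n.\tag{4.7}$$
This is the first half of (ii).

Finally, let $q_j$ be the standard deviation of $|S_j|^2/(j\ell)$. For $j\ge3n^{1/2}$ use (4.4) with $g=\lceil n^{1/400}\rceil$ and $j'=\lfloor j/2\rfloor$, and expand $|S_j|^2$.

- The term $|U|^2+|V|^2$ has standard deviation at most $(2+2\bar\rho)^{1/2}j'\ell\,q_{j'}\le\frac34j\ell\,q_{j'}$.
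- By (4.3), (4.6) and (4.7), $\mathrm E\langle U,V\rangle^2\le Cj^2\ell^2\Delta$.
- Since $|S^\circ|\le CgT$, the terms containing $S^\circ$ have $L^2$ norm at most $CgT(j\ell)^{1/2}+Cg^2T^2\le Cj\ell n^{-1/10}$.

Hence $q_j\le\frac34q_{j'}+C\Delta^{1/2}$. Iterate $\lfloor\frac13\log_2n\rfloor$ times from $j=k$, and bound the last $q_j$ by (4.6). This gives $q_k\le C\Delta^{1/2}$, after decreasing $c$ if necessary. ∎

**Lemma 3.** *Let $0\le\omega_n\le C$ be measurable functions. For a block as above, put*
$$\Lambda(J)=k^{-1}\sum\omega_n(X_t)1\{X_t\in J\}-\int_J\omega_np .$$
*Then $\sup_J|\Lambda(J)|/\max(|J|,n^{-3/5})\to0$ in probability, the supremum being over intervals $J\subset\mathcal U$. This does not require any condition on $b$.*

**Proof.** Divide $\mathcal U$ into equal cells of length $d\asymp n^{-5/8}$. By Lemma 1(i) and (ii) with $\eta=1/20$, each cell has $\mathrm E\Lambda^4\le Cn^{1/10}(d/n)^2$. So the probability that $|\Lambda|>d/\log n$ on some cell is at most
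$$Cn^{1/10}(\log n)^4/(n^2d^3)\to0 .$$
Off this event, any interval consists of whole cells and at most two fragments, and each fragment contributes $O(d)=o(n^{-3/5})$. ∎

For a scale $a$ put $\bar a=\min(a,n^{-1/5})$. We use the Sobolev norms
$$\|\varphi\|_\nu^2=\frac1{2\pi b}\int|\hat\varphi(\xi)|^2(1+\bar a^2\xi^2)^\nu d\xi .$$
Thus $\|\varphi\|_0^2=b^{-1}\int\varphi^2$ and $\|\varphi\|_1^2=b^{-1}\int(\varphi^2+\bar a^2\varphi'^2)$.

**Lemma 4.** *Let $q>2$ and $\frac12<\nu<1-1/q$. Suppose that $\tau\mapsto\gamma_\tau$ is absolutely continuous from $[1,2]$ to $L^2$, and that*
$$\int_1^2(\|\gamma_\tau\|_1+\|\partial_\tau\gamma_\tau\|_0)^qd\tau\le M^q .$$
*For $0<d\le1$, every $\tau$ is within $d$ of some $\tau'$ with $\|\gamma_{\tau'}\|_1\le Md^{-1/q}$. Moreover, for all $\tau,\tau'\in[1,2]$,*
$$\|\gamma_\tau\|_\nu\le CM,\qquad\|\gamma_\tau-\gamma_{\tau'}\|_\nu\le CM|\tau-\tau'|^{1-1/q-\nu}.$$

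**Proof.** The first assertion follows by averaging over an interval of length $d$. Hölder's inequality gives $\|\gamma_\tau-\gamma_{\tau'}\|_0\le M|\tau-\tau'|^{1-1/q}$.

For $j\ge0$ let $\mathcal P_j$ be the Fourier projection onto $2^j\le(1+\bar a^2\xi^2)^{1/2}<2^{j+1}$. Taking $d=2^{-j}$ in the first assertion gives $\|\mathcal P_j\gamma_\tau\|_0\le2M2^{-j(1-1/q)}$. Therefore
$$\|\mathcal P_j(\gamma_\tau-\gamma_{\tau'})\|_0\le4M\min(2^{-j},|\tau-\tau'|)^{1-1/q}.$$
Square these two bounds, multiply by $4^{j\nu}$ and sum over $j$. ∎

**Proof of Theorem 2.** Cover $H_n$ by the $O(\log n)$ intervals $[a,2a]$ with $a=2^in^{-1/5}$, $i\in\mathbb Z$, that meet it. Write $h=\tau a$ with $\tau\in[1,2]$, so that $e(h)\asymp e(a)$. Put
$$\Delta_a=a/b+\bar\rho+n^{-c},\qquad \pi_a=(na)^{-1/2}/e(a)=\min\{1,(na^5)^{-1/2}\}.$$

Apply Lemma 3 to the fitting sample with $\omega_n=1$, and to the validation sample with $\omega_n=1$ and $\omega_n=w(\cdot/b)$. There are events $\Omega_n'$ for the fitting sample and $\Omega_n''$ for the validation sample, with probabilities tending to one, on which these suprema are bounded by a deterministic null sequence. Pathwise bounds below hold on $\Omega_n=\Omega_n'\cap\Omega_n''$, and their $o(1)$ terms are uniform in $a$ and $\tau$.

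*Step 1: expansion of the estimator.* Let $K_j(z)=z^jK(z)$ and $s_j=(kh)^{-1}\sum_{t\le k}K_j\{(X_t-u)/h\}$. Let $(c_0,c_1)$ be the first row of the inverse of $(s_{i+j})_{i,j=0,1}$. Then
$$\hat f_{k,h}(u)-f(u)=B(u,h)+c_0N_{K_0}(u,h)+c_1N_{K_1}(u,h),$$
$$B(u,h)=\frac1{kh}\sum_{t\le k}(c_0K_0+c_1K_1)\Big(\frac{X_t-u}h\Big)\{f(X_t)-f(u)-f'(u)(X_t-u)\}.$$
On $\Omega_n'$, integration by parts gives $s_j=p(0)\int K_j+o(1)$ for $|u|\le2b$. Also, each interval $[u-h,u+h]$ contains at most $Ckh$ fitting points. Taylor's theorem and termwise differentiation now yield
$$c_0=p(0)^{-1}+o(1),\quad c_1=o(1),\quad B=h^2\{\beta+o(1)\},\quad h|\partial c_j|\le C,\quad h|\partial B|\le Ch^2.\tag{4.8}$$
Here $\partial$ is either $\partial_u$ or $\partial_h$, and the derivative bounds hold almost everywhere. We also have
$$h\,\partial_uN_{K_j}=-N_{K_j'},\qquad h\,\partial_hN_{K_j}=-N_{(zK_j)'}.$$

Let $L$ range over the six bounded functions $K_j$, $K_j'$, $(zK_j)'$ with $j=0,1$. The map
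$$\Phi_L(y)=\min(a,b)^{-1/2}L\{(y-\cdot)/h\}\in L^2[-2b,2b]$$
is of type $(a,4\max(a,b))$. Let $W_L(\tau)$ be the corresponding sum in Lemma 2, taken over the fitting sample. Since $\min(a,b)\max(a,b)=ab$,
$$\Big\{b^{-1}\int_{-2b}^{2b}N_L(u,\tau a)^2du\Big\}^{1/2}=\frac{2n}{k\tau}(na)^{-1/2}|W_L(\tau)|.\tag{4.9}$$

Let $\chi$ be the continuous piecewise linear function equal to $1$ on $[-b,b]$ and $0$ outside $[-2b,2b]$. Define
$$\gamma_\tau=\chi\,\frac{\hat f_{k,\tau a}-f}{e(a)},\qquad \gamma_\tau^*=\chi\,\frac{\beta\tau^2a^2+N_K(\cdot,\tau a)/p(0)}{e(a)},$$
$$M_a=\pi_a\Big\{\int_1^2\Big(\sum_L|W_L(\tau)|\Big)^qd\tau\Big\}^{1/q}.$$
The exponent $q\in(2,4]$ is chosen in Step 2, and we then fix $\nu\in(\frac12,1-1/q)$.

We have $\bar a\le\min(h,b)$. By (4.8) and (4.9), Lemma 4 applies to $\gamma$ and $\gamma^*$ with $M=C(1+M_a)$. It applies to $\chi N_{K_j}/e(a)$ with $M=CM_a$. Hence
$$\sup_\tau\|\gamma_\tau-\gamma_\tau^*\|_0\le o(1)(1+M_a).\tag{4.10}$$

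*Step 2: bounds on $M_a$.* Put $\Xi(\tau)=\pi_aW_L''(\tau)$ if $a\le n^{-19/100}$, and $\Xi(\tau)=\pi_aW_L(\tau)$ otherwise. In the latter case $\pi_a^2\le n^{-1/20}$. Lemma 2 therefore gives $\mathrm E\int|\Xi|^2d\tau\le Cn^{-c'}$, with $c'\in(0,1)$ depending only on $\delta$. The triangle inequality gives $\mathrm E\sup_\tau|\Xi|\le Cn$.

Choose $q\in(2,4]$ with $2(q-2)\le c'/4$. Outside an event of probability $Cn^{-c'/2}$, we have $\sup|\Xi|\le n^2$ and $\int|\Xi|^2\le n^{-c'/2}$. On that complement $\int|\Xi|^q\le n^{-c'/4}$.

For $a\le n^{-19/100}$, Lemma 2(i) gives $\mathrm E\int|W_L'|^4d\tau\le C$ and
$$\int|W_L'|^4d\tau\le C+2\int\big(|W_L'|^2-\mathrm E|W_L'|^2\big)^2d\tau .$$
By Lemma 2(ii), the last integral has mean at most $C\Delta_a$. Markov's inequality now gives, for a constant $C_0$ independent of $A$ and for any $\zeta>0$,
$$P(M_a>C_0)\le C\Delta_a\quad(a\le An^{-1/5}),\qquad P(M_a>\zeta)\le C_\zeta(\pi_a^4+n^{-c})\quad(\text{all }a).\tag{4.11}$$

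*Step 3: representation of the criterion.* Let $\Theta$ be the density with characteristic function $(1+\xi^2)^{-\nu}$. It is a scale mixture of centred normal densities, so it is symmetric and decreasing in $|u|$. It is bounded because $\nu>\frac12$. The functions $\Theta_y=(b/\bar a)\Theta\{(\cdot-y)/\bar a\}$ satisfy $\langle\varphi,\Theta_y\rangle_\nu=\varphi(y)$.

The map $\Psi(y)=w(y/b)(\bar a/b)^{1/2}\Theta_y$ has
$$\langle\Psi(y),\Psi(y')\rangle_\nu=w(y/b)\,w(y'/b)\,\Theta\{(y-y')/\bar a\},$$
so it is of type $(\bar a,b)$. Let $V_a$ be its sum in Lemma 2, taken over the validation sample. Put
$$Q(\varphi)=\frac1{n-m}\sum_{t=m+1}^n\varphi(X_t)^2w_b(X_t).$$
For $k=m$, expanding the square in $\mathrm{CV}$ gives the identity
$$\frac{D(\tau a)}{e(a)^2}=Q(\gamma_\tau)-\frac{2n}{n-m}\,\frac{e(\bar a)}{e(a)}\,\langle\gamma_\tau,V_a\rangle_\nu.\tag{4.12}$$

On $\Omega_n''$ we claim that, for all $\varphi$,
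$$Q(\varphi)\le C\|\varphi\|_\nu^2,\qquad\Big|Q(\varphi)-p(0)\int\varphi^2w_b\Big|\le o(1)\|\varphi\|_1^2.\tag{4.13}$$
For the first bound, every interval of length $\bar a$ in $\mathcal U$ contains at most $Cn\bar a$ validation points. The Gram matrix of the $\Theta_{X_t}$ with $|X_t|\le b$ therefore has row sums at most $Cnb$, and Schur's test applies.

For the second, divide $[-b,b]$ into intervals $J$ of length comparable to $\bar a$. With $\omega_n=w(\cdot/b)$ in Lemma 3, integration by parts gives
$$\Big|\int_J\varphi^2d\Lambda\Big|\le o(\bar a)\Big\{\sup_J\varphi^2+\int_J|(\varphi^2)'|\Big\}\le o(1)\int_J(\varphi^2+\bar a^2\varphi'^2).$$
Sum over $J$, divide by $b$, and use the continuity of $p$.

Given $\tau$, take $\tau'$ from the first assertion of Lemma 4. Apply the second bound in (4.13) at $\tau'$. Use the first bound and the Hölder estimate of Lemma 4 to pass from $\tau'$ to $\tau$. Letting $d\to0$ sufficiently slowly and using (4.10), we obtain
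$$\sup_\tau|Q(\gamma_\tau)-J_a(\tau)|\le o(1)(1+M_a)^2,\qquad J_a(\tau)=p(0)\int(\gamma_\tau^*)^2w_b.\tag{4.14}$$
For $k=n$, (4.10) directly gives (4.14) with $I_n(\tau a)/e(a)^2$ in place of $Q(\gamma_\tau)$.

*Step 4: a fixed bandwidth with $a\le An^{-1/5}$.* Now $a\le\min(b,n^{-19/100})$. Let $\tilde W$ be the sum in Lemma 2 for the map $w(\cdot/b)^{1/2}\Phi_K$, which is of type $(a,4b)$. Then
$$\int N_K^2w_b=\frac{4na}{(kh)^2}|\tilde W|^2,\qquad\int N_Kw_b=\frac{(4na)^{1/2}}{kh}\langle\tilde W,w_b^{1/2}\rangle,$$
where $w_b^{1/2}$ is a unit vector. Lemma 2(iii) and the continuity of $\sigma^2p$ give
$$\int\mathrm EN_K^2w_b=\frac{\kappa\sigma^2(0)p(0)+O(\bar\rho\log n)+o(1)}{kh}.$$
This proves (i).

Lemma 2(i) shows that $\mathrm E\big||\tilde W|^2-|\tilde W'|^2\big|\le Cn^{-c}$. Expanding the square in $J_a$ and using Lemma 2(i) and (ii), we get
$$P\{|J_a(\tau)-R_k(\tau a)/e(a)^2|>\zeta\}\le C_\zeta\Delta_a.\tag{4.15}$$

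Consider next the inner product in (4.12). The vector $U=\gamma_\tau1\{\Omega_n',\,M_a\le C_0\}$ depends only on the first $m$ observations, and $\|U\|_\nu\le C$. The first $g=\lceil n^{1/400}\rceil$ summands of $V_a'$ have total norm at most $CgT(nb)^{-1/2}\le Cn^{-c}$. Apply (4.3) and Lemma 2 to $U$ and the remaining summands, and use Lemma 2(i) for $V_a''$. It follows that
$$\mathrm E\langle U,V_a\rangle_\nu^2\le C\Delta_a,\qquad P(\|V_a\|_\nu>C_0)\le C\Delta_a.\tag{4.16}$$
The second bound comes from Lemma 2(i) and (ii), after enlarging $C_0$.

*Step 5: uniformity.* Suppose that $M_a\le C_0$ and $\|V_a\|_\nu\le C_0$. By Lemma 4, $J_a(\tau)$ and $\langle\gamma_\tau,V_a\rangle_\nu$ are Hölder continuous in $\tau$, with a fixed constant and exponent.

The function $R_k(\tau a)/e(a)^2$ is Lipschitz in $\tau$ with a fixed constant. Indeed, $(\int\mathrm EN_K^2w_b)^{1/2}$ is at most $C(na)^{-1/2}$ and has Lipschitz constant at most $C(na)^{-1/2}$. This follows from the formula for $\partial_hN_K$, (4.9), Lemma 2(i) and Minkowski's inequality.

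It thus suffices to apply (4.15) and (4.16) on a finite grid in $[1,2]$ whose size depends on $\zeta$ but not on $n$, $a$ or $A$. With (4.11), (4.12) and (4.14), this gives
$$P\Big(\Omega_n\cap\Big\{\sup_{a\le h\le2a}\frac{|G(h)-R_k(h)|}{e(h)^2}>\zeta\Big\}\Big)\le C_\zeta\Delta_a .$$
Now sum over the dyadic scales:
$$\sum_{a\le An^{-1/5}}\Delta_a\le\frac{2A}{n^{1/5}b}+C(\bar\rho+n^{-c})\log n .$$
This proves the first assertion of (ii). In the second assertion only boundedly many scales occur, and each has $\Delta_a\to0$. All the constants used depend on the process only in the manner stated.

*Step 6: large bandwidths.* Let $A\geq2$ and $a\ge An^{-1/5}/2$. Then $e(a)=a^2$, and $\sum\pi_a^4\le CA^{-10}$ over these scales. By (4.11), $M_a\le\zeta$ at all of them, outside an event of probability $C_\zeta A^{-10}+o(1)$. On that complement, Lemma 4 applied to $\chi N_K/e(a)$ gives
$$J_a(\tau)^{1/2}\ge p(0)^{1/2}|\beta|\tau^2-C\zeta .$$
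At these scales $\bar a=n^{-1/5}$. So $V_a$ is one and the same variable $V$, and $\mathrm E\|V\|_\nu^2\le C$. The last term of (4.12) is at most $CA^{-2}\|V\|_\nu$ in absolute value. Choose $\zeta$ small, use (4.14), and let $A\to\infty$. This proves (iii). ∎
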